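# The Smoothed Cost of Moulin's Impossibility beyond Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the smallest achievable probability of violating the Condorcet criterion or participation depends on the preference model. In the smoothed framework it is known to be $\Theta(n^{-1/2})$ for $n$ voters when the convex hull of the model contains the uniform distribution. We prove that this rate is optimal if and only if the hull contains a distribution with four weak Condorcet winners. Under every other model, one explicit Condorcet rule achieves $O(1/n)$, which is tight in general. That rule is not anonymous, and anonymity can cost the full factor $\sqrt n$. In fact, for every real $\alpha\in[1/2,1]$ there is a four-alternative model whose optimal anonymous rate is $n^{-\alpha}$, while no integer generalized scoring rule improves on $n^{-1/2}$. Finally, we prove a gap theorem: an anonymous rate of $o(n^{-1/2})$ forces the two axioms to be exactly compatible on the interior of the hull.

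## 1 Introduction

With four or more alternatives, a rule that always elects the Condorcet winner sometimes rewards a voter for staying home [7]. A designer who wants both the Condorcet criterion (CC) and participation (Par) can therefore only try to make failures rare.

Xia [11] measures rarity by smoothed analysis. An adversary assigns each of $n$ voters a distribution from a set $\Pi$, and the votes are drawn independently. Say that a rule $r$ *fails* at a profile if it violates CC or Par there. One minus the smoothed satisfaction of the two axioms is

$$\mathrm{Vio}_\Pi(r,n)=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi}(r\text{ fails at }P).$$

Suppose the convex hull $\mathrm{CH}(\Pi)$ contains the uniform distribution, known as Impartial Culture. Then the familiar Condorcet rules have rate $\Theta(n^{-1/2})$ [11], and no rule does better [13]. Under this hypothesis the adversary can tie all alternatives at once. Without it, the designer may be able to place the failures where the adversary cannot aim at them.

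**Which preference models force the rate $n^{-1/2}$, and what can the best rule achieve under the others?**

**Example 1 (One shared opinion).** Take four alternatives and Mallows noise with a fixed dispersion in $(0,1)$. If the central rankings are arbitrary, the best rate is $n^{-1/2}$. If they are arbitrary except that all put 1 above 2, then Theorem 1 gives a Condorcet rule with rate $O(1/n)$.

### 1.1 Our Contributions

Call $\rho(n)$ the *optimal rate* for a class of rules if some rule in the class has $\mathrm{Vio}_\Pi=O(\rho)$ and none has $\mathrm{Vio}_\Pi=o(\rho)$.

**First, an exact criterion (Theorem 1).** The optimal rate over all rules is $n^{-1/2}$ exactly when some distribution in $\mathrm{CH}(\Pi)$ has at least four weak Condorcet winners. Otherwise a rule that does not depend on $\Pi$ achieves $O(1/n)$.

**Second, a gap theorem (Theorem 2).** If an anonymous rule beats $n^{-1/2}$, or any rule beats $1/n$, then every model in the interior of $\mathrm{CH}(\Pi)$ admits an exponentially small rate.

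**Third, a continuum of exponents (Theorem 3).** Every $n^{-\alpha}$ with $\alpha\in[1/2,1]$ is the optimal anonymous rate of some model.

Table 1 summarizes the rates. The models $\Pi_0\subseteq\Pi_h\subseteq\Pi_1$ are defined in Section 2. All upper bounds are attained by rules that always satisfy CC.

| Model | All rules | Anonymous rules | Integer generalized scoring rules |
|---|---|---|---|
| four weak Condorcet winners somewhere in the hull | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\Pi_1$ (a polytope) | $n^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\Pi_h$ (for suitable $h$) | $n^{-1}$ | any $n^{-\alpha}$, $\frac12<\alpha<1$ | $n^{-1/2}$ |
| $\Pi_0$ (six distributions) | $n^{-1}$ | $n^{-1}$ | $n^{-1/2}$ |
| i.i.d., at most three weak Condorcet winners | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ | $e^{-\Theta(n)}$ |

*Table 1: Optimal rates.*

### 1.2 Related Work and Discussions

**The impossibility.** Moulin [7] also showed that maximin with a fixed tie-breaking order satisfies both axioms for three alternatives; see [2] for characterizations. Our rules build on this fact. Our template has the shape of the proof by Brandt, Geist, and Peters [1], with different weights. Replacing abstentions by reversals of votes is due to Sanver and Zwicker [10]; see also [8].

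**Its likelihood.** Particular rules are analyzed in [3, 5, 6, 11]. The categorization lemma of [11], derived from [12], covers events described by finitely many polyhedra. Its polynomial rates always have exponents that are multiples of $1/2$.

**Our work vs. previous lower bounds.** The closest result is Xia's bound of $\Omega(n^{-1/2})$ for all rules when $\mathrm{CH}(\Pi)$ contains the uniform distribution [13]. That paper also treats coalitions, which we do not. The lower bounds in Theorem 1 use its idea of averaging over translates of a scaled proof. Such averaging applies equally to non-anonymous rules, so by Theorem 1 it cannot give more than $1/n$ on $\Pi_1$. Our stronger bounds come from a cleaning lemma, similar in spirit to local monotonicity reconstruction [9].

## 2 Preliminaries

Fix $m\ge4$ alternatives $1,\dots,m$ and let $q=m!$. A *profile* is a finite sequence of rankings, and a *rule* maps each profile to one alternative. A rule is *anonymous* if it depends only on the histogram $x\in\mathbb Z_{\ge0}^q$. It is an *integer generalized scoring rule* (int-GSR) if it depends only on the signs of finitely many integer linear forms in $x$. This class includes all the commonly studied rules in [11], with a fixed tie-breaking order.

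We write $|x|$ for the sum of the coordinates, and measure distances in the maximum norm. The margin of $a$ over $b$ is $w_x(a,b)$. It is linear in $x$, and so is defined for distributions too. An alternative is a *Condorcet winner* if all its margins are positive, and a *weak* one if all are nonnegative.

**Axioms and models.** CC holds at $P$ if $r(P)$ is the Condorcet winner whenever there is one. Par holds at $P=(R_1,\dots,R_n)$ if $r(P)\succeq_{R_j}r(P-R_j)$ for all $j$. As in [11], a *model* is a closed set $\Pi$ of distributions that give every ranking probability at least some $\epsilon>0$. The constants $C,c>0$ may depend on $m$ and the model, and may change from line to line.

**Templates.** Let $e_R$ be the unit vector of ranking $R$, let $\bar R$ be the reverse of $R$, and let $v_R=e_R-e_{\bar R}$. Rankings of $\{1,2,3,4\}$ are extended by appending $5,\dots,m$.

A *template* is a tree of histograms made of six straight paths. Two *trunks* leave the root, with steps $v_{1243}$ and $v_{3421}$. The first trunk splits into branches with steps $v_{2134}$ and $v_{1423}$, ending at *leaves* 1 and 4. The second splits into branches with steps $v_{3241}$ and $v_{4312}$, ending at leaves 2 and 3.

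**Lemma 1.** *Suppose an anonymous rule satisfies Par throughout a template and elects one of $1,2,3,4$ at the root. Then for some $a$ it does not elect $a$ at leaf $a$.*

*Proof.* Par at $x$ and at $x+v_R$ gives
$$r(x+v_R)\succeq_R r(x-e_{\bar R})\succeq_R r(x).\tag{1}$$
If the root winner is 1 or 2, so is the winner at the end of the first trunk. If that winner is 1, it still wins at leaf 4. If it is 2, it still wins at leaf 1. The second trunk handles 3 and 4 in the same way. ∎

**Three models for $m=4$.** Let $U_1,\dots,U_4$ be the rankings $1234,2341,3412,4123$. With alternatives read modulo 4, put
$$\mu_a(x)=w_x(a-1,a),\qquad \mu(x)=\min_a\mu_a(x),\qquad Z(x)=\max_{a,b}|x(U_a)-x(U_b)|.$$
Let $p=7\sum_Re_R+7\sum_ae_{U_a}+e_{2413}+e_{4231}$. Let $T$ be the tree formed by the six segments that join each node of Table 2 to its parent.

| Node | $\mu_1$ | $\mu_2$ | $\mu_3$ | $\mu_4$ | $w(1,3)$ | $w(2,4)$ |
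|---|---|---|---|---|---|---|
| $p$ | 16 | 12 | 16 | 12 | 0 | 0 |
| $p_+=p+2v_{1243}$ | 12 | 16 | 20 | 8 | 4 | 4 |
| $p_-=p+2v_{3421}$ | 20 | 8 | 12 | 16 | −4 | −4 |
| $p_1=p_++6v_{2134}$ | 0 | 4 | 32 | 20 | 16 | 16 |
| $p_2=p_-+4v_{3241}$ | 28 | 0 | 4 | 24 | −12 | 4 |
| $p_3=p_-+6v_{4312}$ | 32 | 20 | 0 | 4 | −16 | −16 |
| $p_4=p_++4v_{1423}$ | 4 | 24 | 28 | 0 | 12 | −4 |

*Table 2: Margins on $T$.*

Every $x\in T$ has $|x|=198$, all coordinates at least 1, $Z(x)=0$, and $\mu_a(x)+\mu_b(x)\ge4$ for $a\ne b$. On $T$, the form $\mu_a$ is positive except at $p_a$. There $a$ ties with $a-1$ and beats the other two alternatives by at least 4.

Call a nondecreasing concave function $h:[0,\infty)\to[0,\infty)$ *admissible* if $t\le h(t)\le t^\beta$ for some $\beta>0$ and all small $t\ge0$. Define
$$\begin{aligned}
\Pi_0&=\tfrac1{198}\{p_+,p_-,p_1,p_2,p_3,p_4\},\\
\Pi_1&=\{\pi:\ \pi(R)\ge\tfrac1{400}\text{ for all }R,\ \ \mu_a(\pi)+\mu_b(\pi)\ge\tfrac1{100}\text{ for all }a\ne b\},\\
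\Pi_h&=\{\pi\in\Pi_1:\ \mu(\pi)\ge0,\ \ Z(\pi)\le h(\mu(\pi))\}.
\end{aligned}$$
The last two sets are convex. The set $\Pi_0$ lies in $\Pi_h$ and in the interior of $\Pi_1$, where interiors are taken in the probability simplex. No distribution in $\Pi_1$ has even two weak Condorcet winners.

## 3 The Optimal Smoothed Rates

**Shortlist rules.** Let $D_a=\max_{b\ne a}w(b,a)$ be the worst defeat of $a$, and let $\Delta$ be the fourth smallest of $D_1,\dots,D_m$. At most one $D_a$ is negative, so $\Delta\ge0$. Equality holds exactly when there are at least four weak Condorcet winners.

**Definition 1.** For $\theta\in(0,\frac12]^m$, the *lists* of a profile are
$$S=\{a:D_a<\theta_a\Delta\},\qquad O_a=\{b\ne a:D_b<(1-\theta_a)\Delta\}.$$
Put $d_a=\max_{b\in O_a}w(b,a)$ for $a\in S$, with $\max\emptyset=-\infty$, and put $d_a=+\infty$ for $a\notin S$. The rule $F_\theta$ elects the smallest $a$ that minimizes $d_a$.

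**Definition 2.** Let $L_a(j)$ be the number of voters before $j$ who rank $a$ last. Put
$$Y_a(P)=\sum_{j\text{ ranks }a\text{ first}}(1+L_a(j))^{-4},\qquad \theta_a(P)=\frac12-\frac1{4(1+Y_a(P))},\qquad r^*(P)=F_{\theta(P)}(P).$$

**Theorem 1 (Four weak Condorcet winners).** *The rule $r^*$ always satisfies CC. Let $\Pi$ be any model.*

1. *If some $\pi\in\mathrm{CH}(\Pi)$ has at least four weak Condorcet winners, then $\mathrm{Vio}_\Pi(r^*,n)=O(n^{-1/2})$, and every rule $r$ has $\mathrm{Vio}_\Pi(r,n)=\Omega(n^{-1/2})$.*
2. *Otherwise $\mathrm{Vio}_\Pi(r^*,n)=O(1/n)$. This cannot be improved in general: every rule $r$ has $\mathrm{Vio}_{\Pi_0}(r,n)=\Omega(1/n)$.*

**Intuitive explanations.** The lists involve at most three alternatives, so $F_\theta$ can fail only when some worst defeat sits at a threshold. An adversary who knows the threshold can hit it with probability about $n^{-1/2}$. The rule $r^*$ uses the noise in the ballots to spread each threshold over a range of order $\Delta$. Moving the thresholds never harms a voter, because she moves them only in favor of her first choice and against her last.

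**Corollary 1 (I.i.d. votes).** *For $\Pi=\{\pi\}$, the optimal rate is $n^{-1/2}$ if $\pi$ has at least four weak Condorcet winners, and $e^{-\Theta(n)}$ otherwise. An int-GSR attains it.*

For example, the first case includes every $\pi$ with $\pi(R)=\pi(\bar R)$ for all $R$. So excluding the uniform distribution from the hull does not by itself speed up convergence, contrary to a remark in [11, Section 3].

**Theorem 2 (Gap theorem).** *Let $\Gamma$ be the set of positive multiples of interior points of $\mathrm{CH}(\Pi)$. Suppose some anonymous rule has $\mathrm{Vio}_\Pi=o(n^{-1/2})$, or some rule has $\mathrm{Vio}_\Pi=o(1/n)$. Then some anonymous rule $r'$ always satisfies CC and has*
$$r'(x+e_R)\succeq_R r'(x)\quad\text{for all histograms }x,\ x+e_R\in\Gamma.$$
*In particular, $\mathrm{Vio}_{\Pi'}(r',n)=e^{-\Theta(n)}$ for every model $\Pi'$ in the interior of $\mathrm{CH}(\Pi)$.*

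Consider a one-parameter family of models, each lying in the interior of the hulls of the later ones. By Theorem 2, the optimal anonymous rate is exponential or $n^{-1/2}$ at all but at most one parameter value. The next theorem shows that intermediate rates do occur.

**Theorem 3 (Anonymous rules).** *Let $m=4$ and let $h$ be admissible. The optimal rate for anonymous rules is*
$$n^{-1}\ \text{ on }\Pi_0,\qquad n^{-1/2}\,h\!\left(\sqrt{(\log n)/n}\right)\ \text{ on }\Pi_h,\qquad n^{-1/2}\ \text{ on }\Pi_1.$$
*On all three models the optimal rate is $n^{-1}$ for unrestricted rules and $n^{-1/2}$ for int-GSRs.*

**Example 2 (Every exponent).** For $\alpha\in(\frac12,1)$, let $h(t)=\big(t/\sqrt{\log(1/t)}\big)^{2\alpha-1}$ near 0, continued along a tangent line. This function is admissible and gives the rate $n^{-\alpha}$. The choice $h(t)=t$ gives a polytope with rate $\sqrt{\log n}/n$.

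**Intuitive explanations.** An anonymous rule must draw its randomness from vote counts. On $\Pi_0$ there are counts that the adversary cannot influence, and these can move the thresholds. On $\Pi_1$ there are none. On $\Pi_h$, the function $h$ limits the adversary's control of $Z$ near the region where a Condorcet winner exists. The full proofs are in Appendix C.

## 4 Beyond Averaging: The Cleaning Lemma

Fix an anonymous rule $r$ and an integer $\ell$, which will be of order $\sqrt n$. The *cell* $u\in\mathbb Z^q$ is the cube $Q_u=\ell u+\{0,\dots,\ell-1\}^q$. Distances between cells are distances between their indices. A cell is *$\delta$-sparse* if it consists of histograms and $r$ fails at no more than $\delta\ell^{q-1}$ of them.

Let $z$ be uniform in $\{0,\dots,\ell-1\}^q$, and put $\hat r(u)=r(\ell u+z)$. We view $\hat r$ as an anonymous rule with histogram $u$. In a sparse cube of $k^q$ cells it has $O(\delta k^q)$ violations of Par on average. The lemma replaces volume by surface area.

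**Lemma 2 (Cleaning lemma).** *There are $\delta_0,C>0$, depending only on $m$, and a map $\tilde r$ from cells to alternatives, depending only on $r,\ell,z$, with the following property. Let $B$ be a cube of $k^q$ cells, $k\ge1$. Suppose all cells within distance 5 of $B$ are $\delta$-sparse, where $\delta\le\delta_0$. Then*

1. *$\Pr(\tilde r(u)\ne\hat r(u))\le C\delta$ for every $u\in B$;*
2. *the expected number of $u\in B$ at which $\tilde r$ violates Par is at most $C\delta k^{q-1}$.*

## 5 Future Work

The $\Omega$ bounds of Theorem 1 hold for all large $n$. The stronger lower bounds for anonymous rules use a range of electorate sizes and only exclude $o(\rho)$. Do they hold for each large $n$ separately? Can an optimal rate lie strictly between $1/n$ and $e^{-\Theta(n)}$? Is it decidable whether a finite rational model admits an exponential rate?

## References

1. F. Brandt, C. Geist, D. Peters. Optimal bounds for the no-show paradox via SAT solving. *Mathematical Social Sciences* 90, 2017.
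2. F. Brandt, C. Dong, D. Peters. Condorcet-consistent choice among three candidates. arXiv:2411.19857.
3. F. Brandt, J. Hofbauer, M. Strobel. Exploring the no-show paradox for Condorcet extensions using Ehrhart theory and computer simulations. *AAMAS*, 2019.
4. C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Geb.* 5, 1966.
5. B. Flanigan, D. Halpern, A. Psomas. Smoothed analysis of social choice, revisited. arXiv:2206.14684.
6. F. Mohsin. The no-show paradox in single transferable vote under one-dimensional preferences. arXiv:2606.12785.
7. H. Moulin. Condorcet's principle implies the no show paradox. *Journal of Economic Theory* 45, 1988.
8. D. Peters. Condorcet's principle and the preference reversal paradox. arXiv:1707.08760.
9. M. Saks, C. Seshadhri. Local monotonicity reconstruction. *SIAM Journal on Computing* 39, 2010.
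10. M. R. Sanver, W. S. Zwicker. One-way monotonicity as a form of strategy-proofness. *International Journal of Game Theory* 38, 2009.
11. L. Xia. The smoothed satisfaction of voting axioms. arXiv:2106.01947.
12. L. Xia. How likely are large elections tied? *EC*, 2021. arXiv:2011.03791.
13. L. Xia. Semi-random impossibilities of Condorcet criterion. *AAAI*, 2023. arXiv:2107.06435.

## A Probability Estimates

In upper bounds, $X$ denotes the histogram of $P\sim\vec\pi\in\Pi^n$, and $\pi=\mathbb EX/n\in\mathrm{CH}(\Pi)$. All estimates are uniform in $\vec\pi$.

**Lemma 3.** *Let $E$ be a set of $n$-voter histograms at distance $D$ from $n\pi$. Suppose that for each integer $j\ge1$, at most $\lambda j^{C_0}n^{(q-1)/2}$ of them lie within $j\sqrt n$ of $n\pi$, where $C_0$ is a constant. Then $\Pr(X\in E)=O(\lambda e^{-cD^2/n})$.*

*Proof.* Each vote can be generated so that it is drawn uniformly with probability $q\epsilon$. Outside an event of probability $e^{-\Omega(n)}$, there are $\Omega(n)$ such votes. Conditioning on the others and using Stirling's formula gives $\max_x\Pr(X=x)=O(n^{(1-q)/2})$.

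Split the voters into two halves. If $X=x$, one half deviates from its mean by at least $\|x-n\pi\|/2$. Apply Hoeffding's inequality to that half and the preceding bound to the other. This gives
$$\Pr(X=x)\le Cn^{(1-q)/2}e^{-c\|x-n\pi\|^2/n}.$$
Now sum over shells of width $\sqrt n$. ∎

For any rule $r$, let $\nu(x)$ be the fraction of profiles with histogram $x$ at which $r$ fails.

**Lemma 4.**

1. *There is a random anonymous rule $r^\circ$ that fails at each $x$ with probability at most $\nu(x)$.*
2. *For $\pi\in\mathrm{CH}(\Pi)$, the sum of $\nu$ over the $n$-voter histograms within $t\sqrt n$ of $n\pi$ is at most $Ce^{Ct^2}n^{(q-1)/2}\,\mathrm{Vio}_\Pi(r,n)$.*
3. *Let $Q$ be a cube of side $\ell$ whose histograms have $\Theta(\ell^2)$ voters. Suppose $x/|x|$ is within $t/\ell$ of $\mathrm{CH}(\Pi)$ for some $x\in Q$. Then the average of $\nu$ on $Q$ is at most $Ce^{Ct^2}\max_{y\in Q}\mathrm{Vio}_\Pi(r,|y|)$.*

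*Proof.* (1) Give each pair $(R,i)$, $i\ge1$, an independent uniform time in $[0,1]$. Let $P(x)$ list the votes $(R,i)$ with $i\le x(R)$ in order of time, and put $r^\circ(x)=r(P(x))$. Then $P(x)$ is uniform among the profiles with histogram $x$. Also, $P(x-e_R)$ arises from it by deleting one vote $R$. So if $r^\circ$ fails at $x$, then $r$ fails at $P(x)$.

(2) I.i.d. sampling from $\pi$ is a mixture of the adversary's choices, so it produces a failure with probability at most $\mathrm{Vio}_\Pi(r,n)$. By Stirling's formula, it produces $x$ with probability at least $cn^{(1-q)/2}e^{-n\,\mathrm{KL}(x/n\,\|\,\pi)}$. Finally, $\mathrm{KL}(x/n\,\|\,\pi)\le q\|x/n-\pi\|^2/\epsilon$.

(3) Sum (2) over the at most $q\ell$ electorate sizes in $Q$. ∎

## B Materials for Section 4: Proof of Lemma 2

Constants in this proof depend only on $m$. Extend $r$ arbitrarily to $\mathbb Z^q$. We use repeatedly that on a failure-free segment in direction $e_R$, the winner is monotone with respect to $R$.

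Let $Q_u^+$ be the union of the $3^q$ cells within distance 1 of $u$. Call $u$ *calm with label $a$* if fewer than $\ell^q/2$ points of $Q_u^+$ have a winner other than $a$. Call $u$ *mixed* if it has no label. Adjacent calm cells have the same label, since their neighborhoods share at least $\ell^q$ points.

Let $\tilde r(u)$ be the label of $u$ if all cells within distance 2 of $u$ are calm. Otherwise let $\tilde r(u)=\hat r(u)$.

**Step 1: Calm cells are almost constant.** Let $u$ be calm with label $a$ and within distance 3 of $B$. Number the coordinate directions $e_1,\dots,e_q$. For $x\in Q_u$ and $t\in\{1,\dots,\ell\}^q$, call $(x,t)$ *clean* if $r$ does not fail at any of the points
$$x+\sum_{i<j}\pm t_ie_i+t'e_j\qquad(1\le j\le q,\ |t'|\le\ell,\text{ all signs}).$$
For fixed $t$ these are $O(\ell)$ translates of $x$, all in $Q_u^+$. So an $O(\delta)$ fraction of the pairs are unclean.

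Suppose $(x,t)$ is clean and $r(x)\ne a$. If both ends of a monotone segment elect $a$, so does its midpoint. By induction on the coordinates, some point $x+\sum_{i\le q}\pm t_ie_i$ therefore has a winner other than $a$. For fixed $x$, different $t$ give different points of $Q_u^+$.

Since $u$ is calm, every $x\in Q_u$ with $r(x)\ne a$ is thus unclean with more than half of all $t$. Such $x$ form an $O(\delta)$ fraction of $Q_u$. This proves part 1, and proves it for all cells within distance 3 of $B$.

**Step 2: Violations occur only near mixed cells.** Let $M$ be the number of mixed cells in $B$. Let $B'$ be the cube of cells within distance 2 of $B$. Let $W$ be the expected number of cells in $B'$ at which $\tilde r$ violates Par.

If $\hat r$ violates Par at $u\in B'$, then $r$ fails somewhere on a segment from $\ell(u-e_R)+z$ to $\ell u+z$. This has probability $O(\delta)$. By Step 1, $\tilde r$ also violates Par at $u$ with probability $O(\delta)$.

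That probability is zero if all cells within distance 3 of $u$ are calm, since $\tilde r$ then takes the same value at $u$ and its neighbors. Only $O(k^{q-1})$ cells outside $B$ lie within distance 5 of it. Hence
$$W\le C\delta\,(M+k^{q-1}).\tag{2}$$

**Step 3: Mixed cells are few.** Let $u\in B$ be mixed. Two independent uniform points of $Q_u^+$ have different winners with probability at least $3^{-q}/2$. Pass from one to the other one coordinate at a time. It follows that for some $R$, the rule $r$ is nonconstant on a fraction at least $c$ of the lines of $Q_u^+$ in direction $e_R$.

So there is a cell $u'$ within distance 1 of $u$, with $u'(R)=u(R)$, such that the line through $\ell u'+z$ is one of these with probability at least $c$. The segment joining $\ell(u'\pm2e_R)+z$ contains that line's intersection with $Q_u^+$, and it is failure-free with probability $1-O(\delta)$. When both events occur, its ends have different winners. Moreover, $\tilde r=\hat r$ at $u'\pm2e_R$, because $u$ is mixed.

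Thus, for small $\delta_0$, with probability at least $c/2$ the map $\tilde r$ changes value along a lattice edge within distance 2 of $u$. Each edge is counted for $O(1)$ cells $u$.

On a line in direction $e_R$, a sequence of winners with $i$ descents in the order $R$ changes value at most $m(i+1)$ times. Summing over the $O(k^{q-1})$ coordinate lines of $B'$ gives
$$M\le C\,(k^{q-1}+W).\tag{3}$$
For small $\delta_0$, (2) and (3) imply $W\le C\delta k^{q-1}$. ∎

## C Materials for Section 3

### C.1 Properties of Shortlist Rules

**Lemma 5.**

1. *$F_\theta$ always satisfies CC.*
2. *Raising $\theta_a$ either keeps the winner or makes $a$ the winner. Hence raising the parameter of the top alternative of $R$, or lowering that of its bottom alternative, weakly improves the winner according to $R$.*
3. *If $(P,\theta)$ and $(P-R,\theta')$ have the same lists, then $F_\theta(P)\succeq_RF_{\theta'}(P-R)$.*

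*Proof.* We have $S\setminus\{a\}\subseteq O_a$ for all $a$. All lists lie in $\{b:D_b<\Delta\}$, which has at most three elements.

(1) A Condorcet winner $a$ lies in $S$ and has $d_a<0$. Every other $b\in S$ has $a\in O_b$, so $d_b>0$.

(2) Raising $\theta_a$ weakly lowers $d_a$ and changes no other $d_b$.

(3) Suppose $a$ wins before the vote $R$ is added, $b$ wins afterwards, and $a\succ_Rb$. The winners differ, so $S$ is nonempty and contains both. The vote lowers $w(b,a)$ by 1 and raises $w(a,b)$ by 1.

If the lists contain a third alternative $g$, let $i$ and $i'$ be the changes in $w(g,a)$ and $w(g,b)$. Transitivity of $R$ gives $-1\le i\le i'\le1$. If there is no third alternative, put $i=-1$ and $i'=1$. In both cases $d_a$ changes by at most $i$, and $d_b$ changes by at least $i'$. So $a$ still takes precedence over $b$, a contradiction. ∎

One vote changes each $D_b$, and $\Delta$, by at most 1. Both quantities are margins. Suppose that $\|\theta-\theta'\|=O(1/n)$ and the lists in part 3 differ. Then
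$$|w_P(f)-t\,w_P(f')|\le C,\qquad w_P(f')=\Delta(P)\tag{4}$$
for some ordered pairs of alternatives $f,f'$, some $a$, and some $t\in\{\theta_a,1-\theta_a\}$. We take a union bound over these finitely many choices.

For fixed $t\in[\frac14,\frac34]$, a step $v_R$ changes $w(f)-t\,w(f')$ by at least $\frac12$ in absolute value. So the inequality in (4) holds at $O(1)$ points of each line in direction $v_R$, and Lemma 3 applies with $\lambda=O(n^{-1/2})$. In particular, the int-GSR $F_{(1/2,\dots,1/2)}$ has rate $O(n^{-1/2})$ under every model.

### C.2 Proof of Theorem 1 and Corollary 1

**Upper bounds.** Inserting a vote anywhere in a profile raises $Y_a$ for its top alternative, weakly lowers $Y_a$ for its bottom alternative, and changes no other $Y_a$. By Lemma 5(2),
$$F_{\theta(P)}(P-R_j)\succeq_{R_j}r^*(P-R_j).$$
By Lemma 5(1) and 5(3), a failure of $r^*$ at $P$ therefore implies (4) with $\theta=\theta(P)$. Fix $a,f,f'$ and the choice of $t$.

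Let $n_0=\lceil\sqrt n\rceil$, and let $Y'$ and $t'$ be the values of $Y_a$ and $t$ computed from the first $n_0$ votes. With probability $1-e^{-\Omega(\sqrt n)}$, at least $\epsilon n_0/2$ of these votes rank $a$ last. In that case $0\le Y_a-Y'\le n(\epsilon n_0/2)^{-4}=O(1/n)$, so we may replace $t$ by $t'$ in (4).

Condition on the first $n_0$ votes and apply Lemma 3 to the rest. The conditioning shifts the mean by $O(\sqrt n)$, so the conditional probability of the inequality in (4) is at most
$$Cn^{-1/2}\exp\!\big(-cn\,(w_\pi(f)-t'w_\pi(f'))^2\big).\tag{5}$$
This proves the upper bound in part 1.

In part 2, compactness gives $\Delta\ge\eta>0$ on $\mathrm{CH}(\Pi)$. By Hoeffding's inequality, up to probability $e^{-\Omega(n)}$ only pairs $f'$ with $w_\pi(f')\ge\eta/2$ occur in (4). For these, (5) is at most $Cn^{-1/2}e^{-cn(t'-t_0)^2}$ with a nonrandom $t_0$. Its expectation is $O(1/n)$ by the following claim.

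**Claim.** *Every interval of length $\lambda=n^{-1/2}$ contains $t'$ with probability $O(\lambda)$.*

*Proof.* Let $G$ be the set of the first $n_0$ voters who rank $a$ last. It divides the rest of these voters into blocks, where block $i$ consists of those preceded by exactly $i-1$ members of $G$. Let $n_i$ be the size of block $i$. Then $Y'\le H:=\sum_in_ii^{-4}$. Each $n_i$ is stochastically dominated by a geometric variable with parameter $\epsilon$, so Minkowski's inequality gives $\mathbb E(1+H)^4=O(1)$.

Given $G$, the variable $Y'$ is a weighted sum of independent Bernoulli variables with parameters in $[\epsilon,1-\epsilon]$. Its conditional characteristic function $\phi$ therefore satisfies
$$|\phi(\zeta)|^2\le\prod_{i:\,n_i>0}\big(1-c\sin^2(\zeta i^{-4}/2)\big).$$
Let $1\le|\zeta|\le\sqrt n$. Each nonempty block with $|\zeta|^{1/4}\le i\le2|\zeta|^{1/4}$ contributes a factor bounded away from 1.

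Extend the votes to an infinite independent sequence. Each block is then nonempty with probability at least $\epsilon$, given the earlier blocks. The first $2n^{1/8}$ blocks end within $n_0$ votes, except with probability $e^{-\Omega(\sqrt n)}$. Hence
$$\mathbb E|\phi(\zeta)|^2\le Ce^{-c|\zeta|^{1/4}}\qquad(|\zeta|\le\sqrt n).$$

Esseen's inequality [4] states that a variable with characteristic function $\phi$ lies in any interval of length $\lambda$ with probability at most $C\lambda\int_{|\zeta|\le1/\lambda}|\phi|$. An interval of length $\lambda$ for $t'$ confines $Y'\in[0,H]$ to an interval of length at most $4(1+H)^2\lambda$. So the probability in the claim is at most
$$C\lambda\int_{|\zeta|\le\sqrt n}\mathbb E\big[(1+H)^2|\phi(\zeta)|\big]\,d\zeta,$$
which is $O(\lambda)$ by the Cauchy–Schwarz inequality. ∎

**Lower bound in part 1.** Name four weak Condorcet winners of $\pi$ as $1,2,3,4$. They tie with one another. Let $g=\sum_Rp(R)v_R$, summed over the extended rankings of $\{1,2,3,4\}$. Its margins on these four alternatives are twice those of $p$, and each of the four beats each $a\ge5$ by 396.

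Let $\ell=\lceil\sqrt n\rceil$. Let $x$ be any of the $\Omega(\ell^{q-1})$ histograms with $n$ voters within $\ell/(2q)$ of $n\pi$. Its margins are within $\ell/2$ of those of $n\pi$.

Root a template at $x+\ell g$. Give the trunks $4\ell$ steps, the branches to leaves 1 and 3 $13\ell$ steps, and the other two branches $9\ell$ steps. By Table 2, $a$ is the Condorcet winner at leaf $a$. For each $a\ge5$, attach to the root a further path of $17\ell$ steps $v_R$, where $R$ begins with $a,1$. Its end has Condorcet winner 1. For large $n$ all these points are histograms.

Every anonymous rule fails somewhere on this tree. This follows from (1) if the root winner is at least 5, and from Lemma 1 otherwise. By Lemma 4(1), $\nu$ sums to at least 1 on the tree. As $x$ varies, each histogram lies on $O(\ell)$ of these trees. So $\nu$ sums to $\Omega(\ell^{q-2})$ over the $n$-voter histograms within $O(\ell)$ of $n\pi$. Lemma 4(2) gives $\mathrm{Vio}_\Pi(r,n)=\Omega(1/\ell)$.

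**Lower bound in part 2.** Let $L=\lfloor n/198\rfloor$ and $\ell=\lceil\sqrt n\rceil$. Choose $y$ uniformly among the integer vectors with $\|y\|\le\ell$ and $|y|=n-198L$. Root a template at $Lp+y$, following $LT+y$ and continuing each branch for $13\ell$ extra steps. At leaf $a$ we have $\mu_a\le24\ell-26\ell<0$, so $a$ is the Condorcet winner there for large $n$. Hence $\nu$ sums to at least 1 on the template.

Each of its $O(n)$ points is uniform on $\Theta(\ell^{q-1})$ histograms within $O(\ell)$ of a point of $n\,\mathrm{CH}(\Pi_0)$. By Lemma 4(2), $1\le O(n)\cdot\mathrm{Vio}_{\Pi_0}(r,n)$. ∎

**Corollary 1.** The first case follows from part 1 and Section C.1. In the second case $\Delta(\pi)>0$. Give all alternatives the same rational parameter $\theta$, chosen so that no $D_b(\pi)$ equals $\theta\Delta(\pi)$ or $(1-\theta)\Delta(\pi)$. With probability $1-e^{-\Omega(n)}$, no abstention changes the lists, and then $F_\theta$ does not fail.

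Conversely, part 1 applied to the uniform distribution shows that every rule fails at some $n$-voter profile when $n$ is large. Under any model that profile has probability at least $\epsilon^n$. ∎

### C.3 Proof of Theorem 2

Let $K$ be a finite set of histograms in $\Gamma$. We find a choice of winners on $K$ that satisfies CC and all the required inequalities between points of $K$. Compactness then gives such a choice on all histograms in $\Gamma$, and we use maximin elsewhere.

The cone $\Gamma$ is open and convex. Choose $\kappa>0$ so that the closed $2\kappa$-neighborhood of $\mathrm{CH}(K)$ lies in $\Gamma$, and so that Condorcet winners at points of $K$ survive perturbations of size $2\kappa$. For an integer $L$, let $K_L$ consist of $LK$ and the integer points on the segments $[Lx,L(x+e_R)]$ with $x,x+e_R\in K$. It has $O(L)$ points. Let $\ell\to\infty$, with constants now depending on $K$.

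**The anonymous case.** Put $k=\lfloor\kappa\ell\rfloor$. By Lemma 4(3), all cells within distance $k+5$ of $K_\ell$ are $\delta$-sparse for some $\delta=o(1)$. Let $y$ be uniform in $\{0,\dots,k-1\}^q$, independently of $z$.

By Lemma 2(2), $\tilde r$ violates Par somewhere on $K_\ell+y$ with probability $O(\ell\cdot\delta/k)=o(1)$. If $x\in K$ has a Condorcet winner, then every histogram in the cell $\ell x+y$ has the same one. By sparsity and Lemma 2(1), $\tilde r$ elects it there with probability $1-O(\delta)$. So for some $y$ and $z$, the map $x\mapsto\tilde r(\ell x+y)$ has the required properties.

**The general case.** Let $y$ be uniform in $\{0,\dots,\ell-1\}^q$. By Lemma 4(1) and 4(3), $r^\circ$ fails at each of the $O(\ell^2)$ points of $K_{\ell^2}+y$ with probability $o(\ell^{-2})$. So some realization of $x\mapsto r^\circ(\ell^2x+y)$ has the required properties.

For the last assertion, $\mathrm{CH}(\Pi')$ is a compact subset of $\Gamma$. Hence $X$ and all $X-e_R$ lie in $\Gamma$ with probability $1-e^{-\Omega(n)}$. The lower bound $\epsilon^n$ was proved above. ∎

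### C.4 Proof of Theorem 3

All three models contain $\Pi_0$ and lie in $\Pi_1$. So Theorem 1 gives the rate for unrestricted rules. Section C.1 gives all upper bounds of order $n^{-1/2}$.

**Lower bound on $\Pi_1$.** By Theorem 2, an anonymous rule with rate $o(n^{-1/2})$ on $\Pi_1$ would yield an exponential rate on $\Pi_0$. This contradicts Theorem 1.

**Lower bound for int-GSRs.** The histograms at which an int-GSR fails are those in a finite union of polyhedra $\{x:Ax\le b\}$ with integer matrices $A$ [11]. We use [12, Theorem 2], which says the following. Consider the polyhedra that contain an $n$-voter histogram and whose cones $\{x:Ax\le0\}$ meet $\mathrm{CH}(\Pi)$. If there are none, the supremum over $\vec\pi\in\Pi^n$ of the probability of the union is at most $e^{-\Omega(n)}$. Otherwise it is $\Theta(n^{(d-q)/2})$, where $d$ is the largest dimension of their cones.

The cones are closed, so a small closed neighborhood $\Pi'$ of $\mathrm{CH}(\Pi_0)$ meets the same cones as $\mathrm{CH}(\Pi_0)$. A rate of $o(n^{-1/2})$ on $\Pi_0$ would therefore hold on $\Pi'$ too. Theorem 2 then contradicts Theorem 1 as before.

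**Upper bound on $\Pi_0$.** Let $V_a(x)=x(U_a)-2x(\bar U_a)$, which vanishes on $\mathrm{CH}(\Pi_0)$. Use the rule
$$r(x)=F_{\theta(x)}(x),\qquad \theta_a(x)=\frac38+\frac1{16}\arctan\frac{V_a(x)}{\sqrt{|x|}}\in\Big(\frac14,\frac12\Big).$$
For $|x|=n$, define $\theta'$ by replacing $\sqrt n$ with $\sqrt{n-1}$ in $\theta(x)$. Then $\|\theta(x)-\theta'\|=O(1/n)$. The ranking $U_a$ has $a$ first and $\bar U_a$ has $a$ last, so Lemma 5(2) gives $F_{\theta'}(x-e_R)\succeq_Rr(x-e_R)$. A failure therefore implies (4). Up to probability $e^{-\Omega(n)}$, we may also assume $w_x(f')\ge cn$.

We count such $x$ within $j\sqrt n$ of $n\pi$. Among them, $w_x(f)/w_x(f')$ varies by $O(j/\sqrt n)$, and by (4) so does $t$. In this ball $|V_a|\le3j\sqrt n$, so $|dt/dV_a|\ge c/(j^2\sqrt n)$. Hence the integer $V_a$ takes $O(j^3)$ values.

Each value fixes $t$. The histograms in the ball with that value lie on $O((j\sqrt n)^{q-3})$ lines in direction $v_{1243}$, and (4) holds at $O(1)$ points of each line. Lemma 3 applies with $\lambda=O(1/n)$.

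**Upper bound on $\Pi_h$.** Let $\tau_n=\sqrt{(\log n)/n}$ and $\sigma_n=6000\,h(\tau_n)$. Concavity gives $\sigma_n\le\sigma_{n-1}\le(1+O(1/n))\sigma_n$ for large $n$. Give $a$ the score
$$x(U_a)-\sigma_{|x|}\,\mu_a(x).$$
Elect the Condorcet winner if there is one. Otherwise elect the smallest alternative with the highest score.

With probability $1-O(n^{-2})$ we have $\|X-n\pi\|\le n\tau_n$; assume this. Let $x$ be $X$ or some $X-e_R$, and suppose $x$ has a Condorcet winner $a$. Then $\mu_a(x)<0$, so $\mu_a(\pi)\le25\tau_n$. By the definition of $\Pi_h$ and concavity, $Z(\pi)\le25h(\tau_n)$, and hence $Z(x)\le28n\,h(\tau_n)$. Also $\mu_b(x)\ge n/200$ for $b\ne a$. Thus $a$ has the strictly highest score. So at $X$ and at all $X-e_R$, the winner maximizes the score.

Suppose $a$ wins at $X-e_R$, $b$ wins at $X$, and $a\succ_Rb$. Then $R\ne U_b$, so adding $R$ raises the score of $b$ minus that of $a$ by at most $C\sigma_n$. This difference passes from nonpositive to nonnegative, so $X$ satisfies
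$$\big|x(U_b)-x(U_a)-\sigma_n(\mu_b(x)-\mu_a(x))\big|\le C\sigma_n.\tag{6}$$

Within $j\sqrt n$ of $n\pi$, (6) allows $O(\sigma_nj\sqrt n)$ values of the integer $x(U_b)-x(U_a)$. Here we use $\sigma_n\sqrt n\ge1$. The steps $v_{1243}$ and $v_{2134}$ preserve this integer. They change $(\mu_1,\dots,\mu_4)$ by $(-2,2,2,-2)$ and $(-2,-2,2,2)$, so one of them changes $\mu_b-\mu_a$. On each line in that direction, (6) holds at $O(1)$ points. There are thus $O(\sigma_n(j\sqrt n)^{q-2})$ solutions in the ball. Lemma 3 gives the rate $O(\sigma_n/\sqrt n)$.

**Lower bound on $\Pi_h$.** Suppose an anonymous rule $r$ has rate $o(n^{-1/2}h(\tau_n))$. For a small constant $\gamma>0$ and $\ell\to\infty$, put
$$s=\lceil\gamma\sqrt{\log\ell}\,\rceil,\qquad k=\lfloor\ell\,h(s/\ell)\rfloor.$$
Admissibility gives $s\le k\le\ell^{1-\beta/2}$. By concavity, $\ell\cdot\mathrm{Vio}_{\Pi_h}(r,n)=o(k/\ell)$ uniformly for $\ell^2\le n\le400\ell^2$.

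*Step 1: Sparse cells.* Let $u$ be within $20k$ of $\ell T$. Then $|u|=(198+o(1))\ell$, $u/|u|\in\Pi_1$, and $Z(u)/|u|\le40k/|u|\le h(s/\ell)$.

- If $\mu(u)\ge200s$, then $u/|u|\in\Pi_h$. By Lemma 4(3), $u$ is $\delta$-sparse for some $\delta=o(k/\ell)$.
- If $\mu(u)\ge-300$, the same calculation puts the normalization of $u+20sp$ in $\Pi_h$. So $u/|u|$ is within $O(s/\ell)$ of $\Pi_h$, and $u$ is $\delta'$-sparse with $\delta'=e^{Cs^2}\delta$.

The constant $C$ does not depend on $\gamma$. Fix $\gamma$ so small that $\delta'\le\ell^{-\beta/4}$ for large $\ell$.

*Step 2: A random template of cells.* Let $y$ be uniform in $\{0,\dots,k-1\}^q$, independently of $z$. Root a template at $\ell p+y$, with trunks of $2\ell$ steps. Run the branch to leaf $a$ until $\mu_a$ first falls below $-24$. Since $|\mu_a(y)|\le24k$, it stops within $12k+13$ steps of $\ell p_a+y$. By Table 2, the template lies in
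$$E=\{u:\ \operatorname{dist}(u,\ell T)\le14k,\ \ \mu(u)\ge-26\}.$$
A given $u$ is on the template only if $u-y$ lies on one of six fixed lines. This has probability $O(k^{1-q})$.

Every histogram in the cell at leaf $a$ has Condorcet winner $a$. By sparsity and Lemma 2(1), with probability $1-O(\delta')$ the map $\tilde r$ elects $a$ at leaf $a$ for all four $a$. By Lemma 1, $\tilde r$ therefore violates Par on the template with probability $1-o(1)$.

*Step 3: Summing the violations.* Let $\xi(u)$ be the probability over $z$ that $\tilde r$ violates Par at $u$.

Let $1\le j\le k$. A cell $u\in E$ with $\mu_a(u)<2000j$ lies within $O(j)$ of the hyperplane $\mu_a=0$. It also lies within $O(k)$ of $\ell p_a$, because on $T$ the form $\mu_a$ is at least a constant times the distance to $p_a$. Hence $\{u\in E:\mu(u)<2000j\}$ meets $O((k/j)^{q-1})$ cubes of a grid of side $j$.

We split $E$ into three kinds of parts. The sparsity hypothesis of Lemma 2 follows in each case from Step 1, since $\mu$ is 24-Lipschitz.

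- The part with $\mu<1000s$ has $O(sk^{q-1})$ cells. Lemma 2 for single cells gives $\xi=O(\delta')$ on each.
- For $j=s,2s,4s,\ldots$ up to $k$, take the part with $1000j\le\mu<2000j$. Apply Lemma 2 with parameter $\delta$ to the grid cubes of side $j$ that meet it. Each of these $O(\log\ell)$ parts contributes $O(\delta k^{q-1})$ to $\sum\xi$.
- The remaining cells have $\mu\ge1000k$ and meet $O(\ell/k)$ grid cubes of side $k$. By Lemma 2 they contribute $O(\delta\ell k^{q-2})$.

So the probability that $\tilde r$ violates Par on the template is at most
$$O(k^{1-q})\sum_{u\in E}\xi(u)=O\big(s\delta'+\delta\log\ell+\delta\ell/k\big)=o(1).$$
This contradicts Step 2 and completes the proof. ∎
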